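# History-Dependent Policies with Logarithmic Information Leakage for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a Markov decision process is assigned a stationary policy that depends on a secret parameter in $\mathbb R^d$, and an observer estimates the parameter from $n$ independent paths. We ask how much the agent can conceal by using memory, if it must preserve every expected state-action residence time exactly. Consider a continuously differentiable family of terminating policies with a common support. Let $J$ bound the trace of the Fisher information of one stationary path, and let $\kappa$ bound the gradients of the logarithms of the residence times. We construct history-dependent policies whose local asymptotic minimax squared error is, at almost every parameter, at least a universal constant times
$$\frac1{\kappa^2 n}\left(1+\frac{d}{\log(1+J/(d\kappa^2))}\right).$$
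Stationary policies guarantee only order $d^2/(Jn)$. For bounded $\kappa$, memory therefore reduces the growth of the local information in the expected path length from linear to logarithmic. We prove that the bound is optimal in the worst case, for all $d$, $\kappa$ and $J$, among all history-dependent policies that preserve the residence times. For residence times that are affine in the parameter, we also give a logarithmic information bound on a fixed ball, which applies for every $n$.

## I. Introduction

An agent that repeats a task in view of an adversary gradually discloses its policy. Under a stationary policy, each randomized decision is a fresh sample from that policy, so the disclosed information accumulates along the path. Karabag, Ornik and Topcu [1] formulated this problem for Markov decision processes (MDPs) and synthesized stationary policies that trade the number of observations against the information in each. They left history-dependent policies as an open direction. They also noted an obstacle: when the transition probabilities change along a path, it is unclear what the observer should be estimating.

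We handle this obstacle by fixing the expected state-action residence times. The agent is given a stationary policy $\pi_\theta$ with a secret parameter $\theta$, and may follow any policy with the same residence times. Reachability probabilities and expected total rewards are then unchanged. The empirical transition frequencies over many paths also converge to those of $\pi_\theta$, so the observer has the same target as before. The agent controls only the dependence between the decisions within a path.

We determine the worst-case value of this freedom up to universal constants, for smooth families of terminating policies with a common support. Normalize $\theta\in\mathbb R^d$ so that the gradients of the log residence times have norm at most one, and suppose that a stationary path carries Fisher information of trace at most $J$. In the sense of the local asymptotic minimax error, memory changes the effective information per parameter from
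$$J/d\qquad\text{to}\qquad \min\{d,\ \log(1+J/d)\}.$$
The bound is independent of the numbers of states and actions, and it allows cycles and stochastic transitions.

The policy draws one noisy copy of $\theta$ and bases its decisions on that copy. A fixed copy does not in general reproduce the required residence times. The agent corrects the discrepancy by occasionally redrawing two coordinates of the copy, at a rate that is exponentially small in the precision of the copy. For the converse, we construct MDPs whose state contains a noisy checksum of the past actions. Preserving the distribution of the checksum prevents the agent from correlating its decisions more effectively.

Fisher information is used as a privacy measure in [2]. Jain et al. [3] minimize its determinant in an MDP, again over stationary policies. Shi et al. [4] show by a two-step example that memory can improve an entropy measure of opacity, and optimize that measure by gradient methods. Santi, Chen and Gündüz [5] compare an agent with a fixed stationary reference. In their setting memory does not improve the order of the attainable gain under a Kullback–Leibler budget, although it does under a total variation constraint. In ours, both hypotheses may use memory. Benvenuti and Hale [6] privatize a given trajectory, whereas we protect the policy that generates it. We are not aware of an earlier logarithmic bound for policies with prescribed residence times, or of a matching converse.

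Several ingredients have precedents. Storing a randomized copy of a secret is the memoization of [7], [8]. Redrawing a stored sample rarely, so that it tracks a changing distribution, is the idea behind lazy online algorithms [9]. Redrawing only the coordinates involved in a violation is in the spirit of [10]. The form of the rate was suggested by Gluskin's estimates for polytopes with few facets [11].

Section II gives background and Section III states the problem. Section IV constructs the policies, and Section V gives the matching bounds on the estimation error. Section VI contains examples and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathrm{KL}$ for the Kullback–Leibler divergence. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### A. Markov Decision Processes

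An MDP has a finite set $S$ of nonterminal states, finitely many terminal states, an initial state $s_0\in S$, and a finite set $E$ of state-action pairs. The pair $e=(s,a)$ leads to state $q$ with probability $\mathcal P_{e,q}$. A *path* is the sequence of states and actions up to termination. A *policy* may use the whole history and private randomness. A *stationary policy* takes action $a$ at $s$ with a fixed probability $\pi(s,a)$.

The *residence time* $x_e$ is the expected number of occurrences of $e$ in a path, and $x_s=\sum_a x_{s,a}$. Finite residence times satisfy the flow equations
$$x_s=\mathbf 1_{s_0}(s)+\sum_{e\in E}x_e\mathcal P_{e,s},\qquad s\in S.\tag{1}$$
We assume that every state is reachable and that a terminal state is reachable from every state. Then every strictly positive solution $x$ of (1) is the residence time vector of the stationary policy $x_{s,a}/x_s$. Indeed, that policy induces a transient chain on $S$, whose flow equations have a unique solution.

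### B. Information and Estimation Error

Let $(\mathbb P_\theta)$ be a family of path distributions. A positive semidefinite matrix $Q$ is an *information bound* on a set of parameters if
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le(\theta-\theta')^\top Q(\theta-\theta')$$
for all $\theta,\theta'$ in that set. This is a two-point version of a bound on the Fisher information. It controls all estimators, including biased ones.

For a closed ball $\mathcal B$, let
$$\mathcal R_n(\mathcal B)=\inf_{\hat\theta}\ \sup_{\theta\in\mathcal B}\ \mathbb E_\theta|\hat\theta-\theta|^2,$$
where $\hat\theta$ is computed from $n$ independent paths. We use the following form of Assouad's lemma [12].

**Lemma 1.** *If a positive definite $Q$ is an information bound on a closed ball $\mathcal B$ of radius $\delta$, then*
$$\mathcal R_n(\mathcal B)\ge\min\left\{\frac{\delta^2}{4},\ \frac{d^2}{64\,n\operatorname{tr}Q}\right\}.$$

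## III. Problem Statement

A *policy family* is a collection of stationary policies $\pi_\theta$, indexed by an open set $\Theta\subseteq\mathbb R^d$, such that $\pi_\theta(e)$ is positive and continuously differentiable for every $e\in E$. This covers every such smooth family of terminating policies with a common support, after unused states and actions are deleted. The parameter may list the free action probabilities, or it may describe a preference from which the policy is computed. We write $x_e(\theta)$ for the residence times.

**Definition 1.** A *realization* of a policy family assigns to each $\theta$ a policy whose residence times are $x(\theta)$.

The observer knows the MDP, the family and the realization. It sees all states and actions of $n$ independent paths, so the agent keeps no memory between paths. Our lower bounds on the error also hold for an observer that sees only some states, as in [1]. The *local asymptotic minimax error* of a realization is
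$$\mathrm{Err}(\theta)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ n\,\mathcal R_n(\mathcal B(\theta,\delta)).$$

Under $\pi_\theta$, the Fisher information matrix of a path is
$$F(\theta)=\sum_e x_e(\theta)\,\nabla\log\pi_\theta(e)\,\nabla\log\pi_\theta(e)^\top .$$

**Definition 2.** For $\kappa,J>0$, a policy family has *type* $(d,\kappa,J)$ if, for all $\theta\in\Theta$,
$$\max_e|\nabla\log x_e(\theta)|\le\kappa\qquad\text{and}\qquad\operatorname{tr}F(\theta)\le J .$$

We call $\kappa$ the *sensitivity* and $J$ the *total information*. Like the objective of [1], $\operatorname{tr}F$ sums over states the residence time multiplied by the information in one decision. Here that information is measured by the trace of its Fisher matrix.

Put $\rho_e=\nabla\log x_e$ and $\rho_s=\nabla\log x_s$. Then $\rho_s$ is the mean of the $\rho_{s,a}$ with weights $x_{s,a}$, and $\nabla\log\pi_\theta(s,a)=\rho_{s,a}-\rho_s$. Hence
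$$\operatorname{tr}F=\sum_e x_e|\rho_e|^2-\sum_s x_s|\rho_s|^2 .\tag{2}$$
In particular, one may take $J=\kappa^2H$ if the expected number of transitions is at most $H$.

**Problem 1.** *Determine the largest error that a realization can guarantee for every policy family of type $(d,\kappa,J)$, and construct such a realization.*

## IV. Synthesis of History-Dependent Policies

### A. Affine Residence Times

**Proposition 2.** *Suppose that $x_e(\theta)=x_e(1+\langle\rho_e,\theta\rangle)$ solves (1) for every $\theta$, where $x_e>0$ and $|\rho_e|\le\kappa$. Suppose also that the corresponding stationary policies satisfy $\operatorname{tr}F(0)\le J$. For every $\lambda\ge1$, there is a realization on the ball $|\theta|\le1/(100\kappa)$ with an information bound*
$$Q=C\lambda\kappa^2I+R,\qquad R\succeq0,\qquad\operatorname{tr}R\le\exp(-\lambda)\,J .$$
*Besides its last transition, the agent remembers one vector in $\mathbb R^d$.*

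We describe the policy here and analyze it in Appendix A. Rescale $\theta$ so that $\kappa=1$, and put $r=1/100$.

**The network.** We expand each state into binary junctions. Every arc carries a weight and a vector.

- A state $s$ has an *entry arc* $(x_e\mathcal P_{e,s},\rho_e)$ for every $e$ with $\mathcal P_{e,s}>0$.
- The state $s_0$ has one more entry arc, the *initial arc* $(1,0)$.
- A state $s$ has an *exit arc* $(x_{s,a},\rho_{s,a})$ for each of its actions.

By (1), the entry arcs and the exit arcs of $s$ have the same total weight $x_s$ and the same weighted mean vector $\rho_s$. Merge the entry arcs along any binary tree into one arc $(x_s,\rho_s)$. Then split this arc along any binary tree into the exit arcs.

Each merge or split involves a *whole arc* $(w,\rho)$ and two *part arcs* $(wp_1,\rho_1)$ and $(wp_2,\rho_2)$, where $p_1+p_2=1$ and $\rho=p_1\rho_1+p_2\rho_2$. All vectors lie in the unit ball. For this junction define
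$$\Delta=\rho_1-\rho_2,\qquad v=p_1p_2|\Delta|^2\le1,\qquad V=\operatorname{span}\{\rho_1,\rho_2\}.$$

**The memory.** Fix a smooth, compactly supported function $\phi$ with $|\phi|\le1/20$ and $\phi(t)=t$ for $|t|\le2r$. Put $\psi(t)=t-\phi(t)$. For a small $\sigma>0$, let $\gamma_\theta$ be the density of $Z\sim\mathcal N(\theta,\sigma^2I)$, and let $\gamma^V_\theta$ be the density of its projection on $V$. Define
$$\chi_\rho(\theta)=\mathbb E\,\psi(\langle Z,\rho\rangle),\qquad f_\rho(z)=1+\phi(\langle z,\rho\rangle)+\chi_\rho(\theta).$$
We suppress the dependence of $f_\rho$ on $\theta$. By construction,
$$f_0=1,\qquad\int\gamma_\theta f_\rho=1+\langle\rho,\theta\rangle .\tag{3}$$
The policy is designed so that its memory has occupation density $w\gamma_\theta f_\rho$ on every arc $(w,\rho)$. By (3), this gives the required residence times.

**The correction.** At a junction write $f=f_\rho$ and $\bar f=p_1f_{\rho_1}+p_2f_{\rho_2}$. Their difference is $\bar f-f=A(z)+B(\theta)$, where
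$$A(z)=\sum_{i=1}^2p_i\,\phi(\langle z,\rho_i\rangle)-\phi(\langle z,\rho\rangle),\qquad B(\theta)=\sum_{i=1}^2p_i\,\chi_{\rho_i}(\theta)-\chi_\rho(\theta).$$
Set
$$\eta=\exp\!\big(-r^2/(8\sigma^2)\big),\qquad\alpha(z)=2|A(z)|+2\eta v .$$
These functions depend on $z$ only through its component in $V$.

For $(h,h')=(f,\bar f)$ or $(\bar f,f)$, the operation $\mathrm{Refresh}(h,h')$ acts as follows. With probability $\alpha(z)/h(z)$, it replaces the $V$-component of $z$ by a fresh sample with density proportional to $\gamma^V_\theta\,(\alpha+h'-h)$. Otherwise it keeps $z$.

**Algorithm 1.**

1. Draw $z\sim\mathcal N(\theta,\sigma^2I)$ and start on the initial arc.
2. At a merge, apply $\mathrm{Refresh}(\bar f,f)$ and continue on the whole arc.
3. At a split, apply $\mathrm{Refresh}(f,\bar f)$. With the updated $z$, take part arc $i$ with probability $p_if_{\rho_i}(z)/\bar f(z)$.
4. On the exit arc of $(s,a)$, take action $a$. Stop if the successor is terminal. Otherwise continue on the entry arc of the observed transition.

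### B. General Policy Families

A general family can be split locally into an affine part and a part that leaks arbitrarily little.

**Proposition 3.** *Consider a policy family of type $(d,\kappa,J)$ and a point $\theta_0\in\Theta$. For each of the following, there is a realization on some open ball around $\theta_0$ with an information bound of the stated form:*

1. *$F(\theta_0)+\varepsilon I$, for any given $\varepsilon>0$;*
2. *$C\lambda\kappa^2I+R$ with $R\succeq0$ and $\operatorname{tr}R\le\exp(-\lambda)J$, for any given $\lambda\ge1$;*
3. *$Cd\kappa^2I$.*

## V. Bounds on the Estimation Error

Define
$$\Phi(d,\kappa,J)=\frac1{\kappa^2}\left(1+\frac d{\log\left(1+J/(d\kappa^2)\right)}\right).$$
The following theorem solves Problem 1 up to universal constants.

**Theorem 4.** *Let $d\ge1$ and $\kappa,J>0$.*

*(a) Every policy family of type $(d,\kappa,J)$ has a realization with*
$$\mathrm{Err}(\theta)\ge c\,\Phi(d,\kappa,J)\quad\text{for almost every }\theta\in\Theta .$$

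*(b) There are a deterministic acyclic MDP, a policy family of type $(d,\kappa,J)$, and estimators $\hat\theta_n$ with the following property. For every realization, every $\theta\in\Theta$ and every $n$, the estimator $\hat\theta_n$ is unbiased and*
$$\mathbb E_\theta|\hat\theta_n-\theta|^2\le C\,\Phi(d,\kappa,J)/n .$$

The observer in part (b) does not need to know the realization. Its estimator is linear in the observed state-action counts. The MDP in part (b) has a very large state space.

**Corollary 5.** *Consider a policy family with sensitivity at most $\kappa$ and at most $H$ expected transitions. It has a realization such that, for $\theta,\theta'$ in a neighborhood of almost every parameter,*
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le C\kappa^2\min\{d,\log(2+H)\}\,|\theta-\theta'|^2 .$$

**Corollary 6.** *Under the hypotheses of Proposition 2, there is a realization on the ball $\mathcal B=\{|\theta|\le1/(100\kappa)\}$ such that, for every $n\ge1$,*
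$$\mathcal R_n(\mathcal B)\ge\frac c{\kappa^2}\min\left\{1,\ \frac d{n\log(2+J/(d\kappa^2))}\right\}.$$

**Remark 1.** The realizations in Theorem 4(a) and Corollary 5 are assembled from local pieces, and the observer may learn which piece is in use. These results limit the precision of the observer as $n$ grows. They do not specify the sample size at which that limit takes effect. Proposition 2 and Corollary 6 have no such restriction.

## VI. Examples

### A. Independent Decisions

Let the agent produce $m$ independent signs with mean $b\theta_i$ for each $i\le d$, where $|b\theta_i|<1/2$. The state records only the time. This family has type $(d,2b,4mdb^2/3)$. Given $\kappa$ and $J$, put $b^2=3J/(4md)$ and take $m$ large enough that $2b\le\kappa$.

Under the stationary policy, the rescaled sample means have squared error at most $4d^2/(3Jn)$. Conversely, Lemma 1 and the first bound of Proposition 3, which the stationary policies satisfy, give $\mathrm{Err}\ge cd^2/J$ for every family of this type. The worst-case guarantee of stationary policies is therefore of order $d^2/J$.

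In this example the agent can hide by drawing one sign per coordinate and repeating it. In a general MDP, such repetition changes the distribution of later states and is not a realization.

### B. Long Horizons with Bounded Sensitivity

Consider a layered MDP in which every path has $H$ transitions, and suppose that $|\nabla\log\pi_\theta(e)|\le1$. Suppose also that, for some $\omega\in(0,1]$, we have $\mathcal P_{e,q}\ge\omega\mathcal P_{e',q}$ whenever $e$ and $e'$ lie in the same layer.

Within a layer, $\sum_ex_e=1$ and $\sum_ex_e\rho_e=0$. For a state $q$ of the next layer, this gives
$$\rho_q=\sum_ex_e\left(\frac{\mathcal P_{e,q}}{x_q}-\omega\right)\rho_e .$$
The coefficients are nonnegative and sum to $1-\omega$. By induction over the layers, the sensitivity is at most $1/\omega$.

The total information of the stationary policies can be of order $H$. Corollary 5 gives a realization whose local information in every direction is at most $C\omega^{-2}\log(2+H)$, whatever the dimension of the parameter.

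## VII. Conclusion

For smooth families of terminating policies with a common support and bounded sensitivity, memory reduces the local information in a path to a logarithm of its stationary value. It does so without changing any expected total reward or termination probability. The resulting estimation error is optimal in the worst case over all policies with the same residence times.

The bounds depend on the largest sensitivity, including that of rarely visited states. It would be useful to replace it by an average. Computing the best realization for a particular MDP, and proving the converse with a state space polynomial in the horizon, remain open.

## Appendix A. Analysis of the Policies

We use the notation of Section IV-A, with $\kappa=1$. At a junction, $Y$ is the projection of $Z\sim\mathcal N(\theta,\sigma^2I)$ on $V$, and $\nabla$ is the gradient in $\theta$.

**Lemma 7.** *There is a universal $\sigma_0\le1$ such that, for $\sigma\le\sigma_0$, we have $\eta\le1/20$ and the following estimates hold for all $|\theta|\le r$. For every $|\rho|\le1$,*
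$$|\chi_\rho|\le\eta,\qquad|\nabla\chi_\rho|\le\eta,\tag{4}$$
*and $\nabla\chi_\rho$ is a multiple of $\rho$. At every junction,*
$$|\chi_{\rho_1}-\chi_{\rho_2}|+|\nabla\chi_{\rho_1}-\nabla\chi_{\rho_2}|\le\eta|\Delta|,\tag{5}$$
$$|B|\le\eta v,\qquad|\nabla B|\le\eta v,\qquad\mathbb E\big[|A(Z)|(1+|Y|)^2\big]\le\eta v .\tag{6}$$

*Proof.* For $|\rho|\le1$, the Gaussian tail bound gives
$$\Pr(|\langle Z,\rho\rangle|>2r)\le2\exp(-r^2/(2\sigma^2))=2\eta^4 .$$
A projection $Y$ of $Z$ on a subspace of dimension at most two satisfies $\mathbb E(1+|Y|)^8\le C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(1+|Y|)^4\,\mathbf 1\{|\langle Z,\rho\rangle|>2r\}\big]\le C\eta^2 .\tag{7}$$
The function $\psi$ and its derivatives vanish on $[-2r,2r]$. Its derivatives of positive order are bounded, and $|\psi(t)|\le1+|t|$. Moreover $\nabla\chi_\rho=\rho\,\mathbb E\psi'(\langle Z,\rho\rangle)$. Thus (7) bounds both quantities in (4) by $C\eta^2$.

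At a junction let $\rho(t)=\rho_2+t\Delta$ for $t\in[0,1]$. With the derivatives of $\psi$ evaluated at $\langle Z,\rho(t)\rangle$,
$$\begin{aligned}
\partial_t^j\chi_{\rho(t)}&=\mathbb E\big[\psi^{(j)}\langle Z,\Delta\rangle^j\big],\qquad j=1,2,\\
\partial_t\nabla\chi_{\rho(t)}&=\Delta\,\mathbb E\psi'+\rho(t)\,\mathbb E\big[\psi''\langle Z,\Delta\rangle\big],\\
\partial_t^2\nabla\chi_{\rho(t)}&=2\Delta\,\mathbb E\big[\psi''\langle Z,\Delta\rangle\big]+\rho(t)\,\mathbb E\big[\psi'''\langle Z,\Delta\rangle^2\big].
\end{aligned}$$
Since $|\langle Z,\Delta\rangle|\le|Y||\Delta|$, (7) bounds the first derivatives by $C\eta^2|\Delta|$ and the second derivatives by $C\eta^2|\Delta|^2$. This gives (5) with $C\eta^2$ in place of $\eta$.

For a twice continuously differentiable function $G$ on $[0,1]$,
$$p_1G(1)+p_2G(0)-G(p_1)=\int_0^1\min\{tp_2,(1-t)p_1\}\,G''(t)\,dt ,$$
and the kernel has integral $p_1p_2/2$. Apply this identity to $\chi_{\rho(t)}$, to $\nabla\chi_{\rho(t)}$, and to $\phi(\langle z,\rho(t)\rangle)$. In the last case use $\phi''=-\psi''$ and (7). This gives (6) with $C\eta^2$ in place of $\eta$. Finally, choose $\sigma_0$ so that $C\eta^2\le\eta\le1/20$. ∎

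Assume from now on that $\sigma\le\sigma_0$. Lemma 7 and $|A|\le1/10$ imply
$$0.9\le f_\rho\le1.1,\qquad\alpha\le0.3,\qquad|\bar f-f|\le\alpha/2,\tag{8}$$
$$2\eta v\le\mathbb E\,\alpha(Z)\le\mathbb E\big[\alpha(Z)(1+|Y|)^2\big]\le C\eta v .\tag{9}$$
Hence Algorithm 1 is well defined. If $v=0$, no refresh occurs and the branching probabilities are $p_1$ and $p_2$.

**Lemma 8.** *Under Algorithm 1, the expected number of visits to an arc $(w,\rho)$ with memory in $dz$ is $w\gamma_\theta(z)f_\rho(z)\,dz$.*

*Proof.* We first show that $\mathrm{Refresh}(h,h')$ maps the density $\gamma_\theta h$ to $\gamma_\theta h'$. The mass that is kept has density $\gamma_\theta(h-\alpha)$, and the mass that is redrawn has density $\gamma_\theta\alpha$. The Gaussian density factors over $V$ and $V^\perp$, and by (3),
$$\int_V\gamma^V_\theta\,(\alpha+h'-h)=\int_V\gamma^V_\theta\,\alpha .$$
The redrawn mass therefore returns with density $\gamma_\theta(\alpha+h'-h)$. The two parts add up to $\gamma_\theta h'$.

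The pair consisting of the arc and the memory is a Markov process killed at termination. Let $\mathcal K$ be its kernel, $X_0$ its initial distribution, and $X$ the finite measure in the statement.

- At a merge, the incoming densities add up to $w\gamma_\theta\bar f$, which the refresh maps to $w\gamma_\theta f$.
- At a split, the refresh produces $w\gamma_\theta\bar f$, of which $wp_i\gamma_\theta f_{\rho_i}$ goes to part arc $i$.
- A transition of the MDP multiplies the density by $\mathcal P_{e,s}$.
- The initial arc has density $\gamma_\theta=\gamma_\theta f_0$.

Hence $X=X_0+X\mathcal K$, and $X=\sum_{j<m}X_0\mathcal K^j+X\mathcal K^m$ for every $m$.

By (8), a split takes part arc $i$ with probability at least $9p_i/11$, whatever the memory. From any arc and memory, the process therefore terminates within a fixed number of steps with probability bounded away from zero. The mass of $X\mathcal K^m$ tends to zero, so $X=\sum_jX_0\mathcal K^j$. ∎

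**Proof of Proposition 2.** By Lemma 8 and (3), Algorithm 1 has residence times $x_e(1+\langle\rho_e,\theta\rangle)$. It remains to prove the information bound.

*Step 1: the total size of the junctions.* At each junction,
$$wv=wp_1|\rho_1|^2+wp_2|\rho_2|^2-w|\rho|^2 .$$
Over all splits, these terms telescope to the right side of (2) at $\theta=0$. Over all merges, they telescope to
$$\sum_ex_e|\rho_e|^2\sum_{s\in S}\mathcal P_{e,s}-\sum_sx_s|\rho_s|^2,$$
which is no larger. Indexing the junctions by $j$, we obtain
$$\sum_jw_jv_j\le2J .\tag{10}$$

*Step 2: a bound for one draw.* Let $\mu_t$, $t\in[0,1]$, be probability distributions with densities proportional to $\exp(\ell_t)$. Suppose that $|\partial_t\ell_t|\le L$, where $L$ is a function of the outcome. Adding the reverse divergence gives
$$\mathrm{KL}(\mu_0\|\mu_1)\le(\mathbb E_{\mu_1}-\mathbb E_{\mu_0})(\ell_1-\ell_0)=\int_0^1\operatorname{Cov}_{\mu_t}(\ell_1-\ell_0,\partial_t\ell_t)\,dt\le\sup_t\mathbb E_{\mu_t}L^2 .\tag{11}$$
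We apply this only to two-point distributions and to Gaussian densities multiplied by positive bounded functions with bounded $t$-derivatives. Differentiation under the integral is valid in these cases.

*Step 3: the cost of a junction.* Fix $\theta,\theta'$ in the ball and a junction with $v>0$. Junctions with $v=0$ do not depend on the parameter. Put $\theta_t=\theta+t(\theta'-\theta)$ and $b=|\Pi_V(\theta'-\theta)|$, where $\Pi_V$ is the orthogonal projection on $V$. The gradients in (4)–(6) lie in $V$, so the corresponding $t$-derivatives satisfy the same bounds multiplied by $b$. There are three kinds of draw.

*(i) The decision to refresh.* Given $z$, assign weight $\alpha/(h-\alpha)$ to refreshing and weight $1$ to keeping $z$. By (4) and (8), we may take $L=2\eta b$ for the first outcome and $L=0$ for the second. By (11), the divergence is at most $C\eta^2b^2\alpha(z)$. Integrating against $w\gamma_\theta h$ and using (9) gives at most $C\eta^3wvb^2$.

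*(ii) The new component $y\in V$.* Take
$$\ell_t(y)=\frac{\langle y,\theta_t\rangle}{\sigma^2}-\frac{|y|^2}{2\sigma^2}+\log\big(\alpha(y)\pm(A(y)+B(\theta_t))\big).$$
The argument of the logarithm lies between $\alpha/2\ge\eta v$ and $3\alpha/2$. By (6), we may take $L=b(1+|y|)/\sigma^2$. By (9) at $\theta_t$,
$$\mathbb E_{\mu_t}(1+|y|)^2\le\frac32\cdot\frac{\mathbb E[\alpha(1+|Y|)^2]}{\mathbb E\alpha}\le C .$$
The divergence is thus at most $Cb^2/\sigma^4$. The expected number of refreshes at this junction is $w\,\mathbb E\alpha\le C\eta wv$. The total is at most $C\sigma^{-4}\eta wvb^2$.

*(iii) The choice of a part arc at a split.* Number the arcs so that $p_1\le1/2$. Assign them the weights $p_1f_{\rho_1}/f_{\rho_2}$ and $p_2$. With $y=\Pi_Vz$, (5) gives $|f_{\rho_1}-f_{\rho_2}|\le C|\Delta|(1+|y|)$. Therefore
$$\left|\partial_t\log\frac{f_{\rho_1}}{f_{\rho_2}}\right|\le\frac{|\partial_t\chi_{\rho_1}-\partial_t\chi_{\rho_2}|}{f_{\rho_1}}+\frac{|\partial_t\chi_{\rho_2}|\,|f_{\rho_1}-f_{\rho_2}|}{f_{\rho_1}f_{\rho_2}}\le C\eta b|\Delta|(1+|y|).$$
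The first arc has probability at most $11p_1/9\le3p_1p_2$, and $L=0$ for the second. The divergence is at most $C\eta^2vb^2(1+|y|)^2$. Integrating against $w\gamma_\theta\bar f$ gives at most $C\eta^2wvb^2$.

*Step 4: summation.* Consider the record of all draws made by the agent and by the MDP. Apply the chain rule for divergence to its finite prefixes and pass to the limit. The initial draw contributes $|\theta-\theta'|^2/(2\sigma^2)$. The transitions of the MDP contribute zero. By Lemma 8, the other contributions are those bounded in Step 3. The path is a function of the record, so
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac{|\theta-\theta'|^2}{2\sigma^2}+(\theta-\theta')^\top R(\theta-\theta'),\qquad R=C\sigma^{-4}\eta\sum_jw_jv_j\Pi_{V_j}.$$
Each $V_j$ has dimension at most two, so (10) gives $\operatorname{tr}R\le C\sigma^{-4}\eta J$.

Take $\sigma^{-2}=C_1\lambda$. For a large enough universal $C_1$, we have $\sigma\le\sigma_0$ and
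$$CC_1^2\lambda^2\exp(-r^2C_1\lambda/8)\le\exp(-\lambda)\quad\text{for all }\lambda\ge1 .$$
Undoing the rescaling of $\theta$ completes the proof. ∎

**Proof of Proposition 3.** For the stationary policies, the chain rule and the bound of divergence by chi-square divergence give
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\sum_{(s,a)\in E}x_s(\theta)\,\frac{(\pi_\theta(s,a)-\pi_{\theta'}(s,a))^2}{\pi_{\theta'}(s,a)} .$$
The first claim follows from continuous differentiability.

For the other claims, assume $\theta_0=0$ and $\kappa=1$. Put $\rho_e=\nabla\log x_e(0)$ and
$$\tilde x_e(\theta)=x_e(0)(1+\langle\rho_e,\theta\rangle),\qquad y(\theta)=2x(\theta)-\tilde x(2\theta).$$
Both vectors solve (1), because those equations are affine. Also $y(0)=x(0)$ and $\nabla y(0)=0$. Near $0$, the vector $y(\theta)$ is therefore positive and defines a stationary family whose Fisher matrix vanishes at $0$. By the first claim, this family has information bound $I$ on a small ball.

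Suppose that $\tilde x$ has a realization with information bound $\tilde Q$ near $0$. Let the agent toss a fair coin. On heads it uses that realization at the parameter $2\theta$. On tails it uses the stationary policy of $y(\theta)$. The residence times are exactly $x(\theta)$. By joint convexity of divergence, $2\tilde Q+I$ is an information bound near $0$.

The affine family $\tilde x$ has the same Fisher matrix at $0$ as the given family. Applying Proposition 2 to it with $\lambda+1$ proves the second claim.

For the third claim, let $|\theta|\le1/(4\sqrt d)$. Draw $Z\in\{\pm1/(2\sqrt d)\}^d$ with independent coordinates and mean $\theta$. Since $|Z|=1/2$, the vector $\tilde x(Z)$ is positive. Following its stationary policy gives residence times $\mathbb E\tilde x(Z)=\tilde x(\theta)$. The chi-square bound in each coordinate shows that the divergence between the laws of $Z$ is at most $6d|\theta-\theta'|^2$. We may thus take $\tilde Q=6dI$. ∎

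## Appendix B. Lower Bounds on the Estimation Error

**Proof of Lemma 1.** Let $q_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $Q$, and let $\theta_0$ be the center of the ball. Put $h_i=t/(4\sqrt{nq_i})$, with $t\le1$ chosen so that
$$\sum_ih_i^2=\min\{\delta^2,\ \operatorname{tr}(Q^{-1})/(16n)\}.$$
Draw $\theta$ uniformly from the points $\theta_0+\sum_i\pm h_iu_i$.

For two points that differ in one sign, the divergence of $n$ paths is at most $4nq_ih_i^2\le1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Any estimator therefore gets each sign wrong with probability at least $1/4$, and its mean squared error is at least $\sum_ih_i^2/4$. Finally, $\operatorname{tr}Q^{-1}\ge d^2/\operatorname{tr}Q$. ∎

**Proof of Theorem 4(a).** Put $t=J/(d\kappa^2)$. If $t\ge3$, use the second bound of Proposition 3 with $\lambda=\log t$. If $t<3$, use the first with $\varepsilon=J/d$. In both cases $\operatorname{tr}Q\le Cd\kappa^2\log(1+t)$. The third bound has trace $Cd^2\kappa^2$. Taking the better choice, every parameter lies in an open ball with a realization and a positive definite information bound $Q$ such that
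$$d^2/\operatorname{tr}Q\ge c\,\Phi(d,\kappa,J).$$

Choose countably many of these balls that cover $\Theta$. At each $\theta$, use the realization of the first ball that contains it. The union of the boundaries of the balls has measure zero. Every parameter outside this union has a neighborhood on which a single local realization is used. Lemma 1 gives $\mathrm{Err}(\theta)\ge c\,\Phi$ at that parameter. ∎

**Proof of Corollaries 5 and 6.** For Corollary 5, take $J=\kappa^2H$ and $\lambda=\max\{1,\log H\}$ in Proposition 3. Then $R\preceq\kappa^2I$. Use the better of the second and third bounds, and assemble the local realizations as above. For Corollary 6, take $\lambda=\max\{1,\log(J/(d\kappa^2))\}$ in Proposition 2 and apply Lemma 1. ∎

## Appendix C. Necessity of the Logarithm

**Lemma 9.** *There are universal constants $K>1$ and $C$ with the following property. For every $k\ge1$, there are a deterministic acyclic MDP, a policy family of type $(k,1,K^k)$, and a function $\hat\theta$ of one path such that every realization satisfies*
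$$\mathbb E_\theta\hat\theta=\theta,\qquad\mathbb E_\theta|\hat\theta|^2\le C .$$

*Proof.* It suffices to obtain sensitivity at most a universal constant, since the parameter can then be rescaled.

*Step 1: the MDP.* Take a $1/2$-net of the unit sphere of $\mathbb R^k$ with $N\le5^k$ points. Perturb it to rational vectors $u_1,\dots,u_N$ in the unit ball such that the matrix $U$ with these rows satisfies
$$\|Uz\|_\infty\ge|z|/2\quad\text{for all }z\in\mathbb R^k .\tag{12}$$
Let $\Pi=I-U(U^\top U)^{-1}U^\top$. This orthogonal projection is rational, and $\Pi U=0$. Put
$$\beta=2N^3,\qquad T=N\beta^2,$$
and let $b_i$ be the $i$-th column of $\Pi/(4NT)$.

On the torus $\mathbb R^N/\mathbb Z^N$, let $\|y\|$ be the Euclidean distance to $0$, and define
$$g(y)=\exp\Big(\beta\sum_{j=1}^N\cos2\pi y_j\Big).$$
Since $8t^2\le1-\cos2\pi t\le2\pi^2t^2$ for $|t|\le1/2$, the distribution with density proportional to $g$ satisfies
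$$\mathbb E\|y\|^2\le CN/\beta .\tag{13}$$
By convergence of Riemann sums, (13) also holds for the distribution proportional to $g$ on the grid $\Gamma=(M^{-1}\mathbb Z/\mathbb Z)^N$ when $M$ is large. Choose such an $M$ for which every $b_i$ lies in $\Gamma$.

At $s_0$ the agent chooses $y_0\in\Gamma$ and moves to the state $(0,y_0)$. It then makes $T$ rounds of $N$ moves each. At the $i$-th move of a round, an action $a\in\{-1,1\}$ leads from $(t,y)$ to $(t+1,y+ab_i)$. The states with $t=NT$ are terminal, and $y_{\rm end}$ denotes the final position.

For $|\theta|<1/2$, the policy $\pi_\theta$ chooses $y_0$ with probability proportional to $g(y_0)$. At the $i$-th move of a round, it takes action $a$ with probability $(1+a\langle u_i,\theta\rangle)/2$. Thus $|\nabla\log\pi_\theta|\le2$, and
$$\operatorname{tr}F\le4NT=16N^8\le K^k\qquad\text{with }K=16\cdot5^8 .$$

*Step 2: the sensitivity is bounded.* Fix a state $(t,y)$. Let $D_1,\dots,D_m\in\mathbb R^N$, with $m\le T$, be the displacements made in the successive rounds before time $t$. Only the last round can be incomplete. Let $\zeta_l$ be the gradient of the log probability of the actions that make up $D_l$. The rounds are independent, and
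$$|D_l|\le\frac1{4T\sqrt N},\qquad|\zeta_l|\le2N,\qquad\mathbb E\zeta_l=0 .$$
A complete round has $\mathbb ED_l=\Pi U\theta/(4NT)=0$ for every $\theta$. Differentiating in $\theta$ gives $\mathbb E[\zeta_lD_l^\top]=0$.

Put $y'=y-\sum_lD_l$. Up to a common normalizing constant,
$$x_{(t,y)}(\theta)=\mathbb E\,g(y'),\qquad\nabla x_{(t,y)}(\theta)=\sum_l\mathbb E[\zeta_l\,g(y')].$$
We expand $g(y')$ around $y'+D_l$, which is independent of round $l$.

The gradient of $\log g$ has norm at most $2\pi\beta\sqrt N$, and its Hessian has operator norm at most $4\pi^2\beta$. Along the segment from $y'+D_l$ to $y'$, the first derivative of $\log g$ is therefore at most $2\beta/T\le1$ in absolute value. The second is at most $3\beta/T^2$. Hence the Taylor remainders of $g$ of orders zero and one are at most
$$C(\beta/T)\,g(y')\qquad\text{and}\qquad C(\beta/T)^2\,g(y'),$$
respectively.

After multiplication by $\zeta_l$, the constant term has mean zero. For a complete round, so does the linear term. Consequently
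$$|\nabla\log x_{(t,y)}|\le CN\left(T\cdot\frac{\beta^2}{T^2}+\frac\beta T\right)\le C .$$
Adding $|\nabla\log\pi_\theta|\le2$ bounds the sensitivity.

*Step 3: the estimator.* Let $\bar a\in[-1,1]^N$ be the average of the $T$ action vectors, and put
$$\hat\theta=(U^\top U)^{-1}U^\top\bar a .$$
In this MDP, the residence times are the distributions of the state-action pair at each time. Under every realization, therefore, $\mathbb E\bar a=U\theta$, so $\hat\theta$ is unbiased. For the same reason, $y_0$ and $y_{\rm end}$ each have the same distribution as under $\pi_\theta$.

Every path satisfies $y_{\rm end}-y_0=\Pi\bar a/(4N)$ modulo $\mathbb Z^N$. The right side has norm at most $1/4$, so
$$|\Pi\bar a|=4N\,\|y_{\rm end}-y_0\| .\tag{14}$$
Under $\pi_\theta$ the actions are independent, and
$$\mathbb E|\Pi\bar a|^2\le\mathbb E|\bar a-U\theta|^2\le N/T .$$
With (13), (14) and the triangle inequality, this yields
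$$\mathbb E\|y_0\|^2\le C/N^2,\qquad\mathbb E\|y_{\rm end}\|^2\le C/N^2 .$$

These two bounds involve only marginal distributions, so they hold under every realization. Using (14) again, every realization satisfies
$$\mathbb E|\Pi\bar a|^2\le32N^2\big(\mathbb E\|y_0\|^2+\mathbb E\|y_{\rm end}\|^2\big)\le C .$$
Finally, $U\hat\theta=\bar a-\Pi\bar a$, so (12) gives $|\hat\theta|\le2+2|\Pi\bar a|$. Hence $\mathbb E|\hat\theta|^2\le C$. ∎

**Proof of Theorem 4(b).** Multiplying the parameter by $t>0$ divides $\kappa$ by $t$ and $J$ by $t^2$. It multiplies both the squared error and $\Phi$ by $t^2$. We may therefore assume $\kappa=1$.

For $1\le k\le d$, divide the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. Connect the corresponding MDPs of Lemma 9 in series, by identifying the terminal states of each with the initial state of the next. The resulting family has type $(d,1,dK^k)$.

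Step 3 of Lemma 9 uses only the residence times and the path identity (14). It therefore applies to each block, whatever the dependence between the blocks. Concatenating the block estimators and averaging over $n$ independent paths gives an unbiased estimator with squared error at most $Cd/(kn)$.

If $J/d\ge K$, take $k=\min\{d,\lfloor\log_K(J/d)\rfloor\}$. Then $dK^k\le J$, and
$$\frac dk\le C\left(1+\frac d{\log(1+J/d)}\right).$$

If $J/d<K$, take $k=1$ and multiply the parameter by $\sqrt{dK/J}>1$. The family then has type $(d,1,J)$, and the squared error is at most
$$\frac{Cd^2}{Jn}\le\frac{Cd}{n\log(1+J/d)} .$$
In both cases the squared error is at most $C\,\Phi(d,1,J)/n$. ∎
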